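\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\dd}{{\rm d}}
\newcommand{\E}{{\rm E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{A Short Proof that Transformed-Linear Operations Preserve Regular Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cooley and Thibaud showed that regular variation on the positive orthant is
preserved by addition and multiplication defined through the softplus
transform. We derive this result from the definition of vague convergence and
elementary bounds on the transform. Addition needs one pointwise inequality and
bounded convergence, and multiplication needs one further estimate. No theorem
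on sums or mappings of regularly varying vectors is used. The proof also gives
more: addition requires no lower-tail condition beyond positivity, and the
multiplier may be any real matrix. Both decompositions of the tail pairwise
dependence matrix then follow in a few lines.
\end{abstract}

\section{Introduction}

Linear methods are awkward for heavy-tailed data on the positive orthant,
because a negative coefficient takes a vector out of the orthant.
\citet{ct2019}, henceforth CT, resolved this by carrying the operations of
$\R^p$ to $(0,\infty)^p$ with the softplus function. Their main result is that
the new operations preserve regular variation and act on limiting measures in an
explicit way. It is stated as their Propositions 2 and 3 and Corollary 1; we use
the numbering of the arXiv version. The result underlies their two
decompositions of tail dependence, as well as later work on time series
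\citep{mhatre2020} and prediction \citep{lee2021}.

The proof in CT is the only written one that we know; the later papers just
cited quote the result together with its lower-tail condition. That proof first
computes limits on rectangles. Tightness and $\pi$-system arguments then give
two lemmas which move regular variation from the orthant to $\R^p$ and back.
Between the two moves it invokes the theorem on sums of independent regularly
varying vectors \citep[Proposition 7.4]{resnick2007}, extended to $\R^p$. A
separate calculation, resting on Lemma 6.1 of the same book, treats
multiplication by a column vector. One could instead start from general product
and mapping theorems \citep{lindskog2014,basrak2025}, but one would then have to
add an approximation step, since the softplus function is not homogeneous.

Our aim is a proof which needs none of these ingredients. We evaluate a test
function at the transformed sum and compare it with its values at the two
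summands. The difference is bounded by two terms, each a function of one summand
times a function of the other, so independence finishes the argument.
Multiplication is handled by comparing the softplus function with the positive
part.

The ideas behind these comparisons are classical. Splitting a sum according to
which summand is large is the single-big-jump principle
\citep[\S VIII.8]{feller1971}; see also \citet{bingham2006}. Uniformly
continuous test functions are used in this setting by \citet{lindskog2014}. Our
treatment of multiplication adapts the usual Slutsky argument
\citep[Theorem 3.1]{billingsley1999}, and \citet{broadhead2026} likewise
identify variables whose difference is negligible in the tail. What we add is
the factorized bound \eqref{eq:key} below, which makes both the passage to
$\R^p$ and the sum theorem unnecessary.

We recall the framework. Fix $\alpha>0$ and a sequence $b_n\to\infty$. A random
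vector $Y$ in $\R^p$ has \emph{limiting measure} $\nu_Y$ if
\begin{equation}\label{eq:rv}
 n\Pr(b_n^{-1}Y\in\cdot)\stackrel{v}{\to}\nu_Y(\cdot)
 \quad\mbox{on }[-\infty,\infty]^p\setminus\{0\},
\end{equation}
where $\nu_Y$ is a Radon measure with the scaling property
$\nu_Y(aC)=a^{-\alpha}\nu_Y(C)$ for $a>0$. We allow $\nu_Y=0$. If $\nu_Y\neq0$
we write $Y\in RV^p(\alpha)$, or $Y\in RV^p_+(\alpha)$ when $Y$ is nonnegative.
Put $y^{(0)}=\max(y,0)$, componentwise. For nonnegative $Y$, convergence in
\eqref{eq:rv} is the same as vague convergence on $[0,\infty]^p\setminus\{0\}$,
because a test function $g$ on the orthant extends as $y\mapsto g(y^{(0)})$.
Given a norm $\|\cdot\|$, the angular measure $H_Y$ on its unit sphere is
defined by
\[
 \nu_Y(\{y:\|y\|>s,\ y/\|y\|\in B\})=s^{-\alpha}H_Y(B),\qquad s>0.
\]
In estimates we use $|y|=\max_i|y_i|$ and $|A|=\max_i\sum_j|a_{ij}|$, so that
$|Ay|\le|A|\,|y|$.

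\section{Operations defined via the softplus transform}

Let $t(y)=\log(1+e^y)$, with inverse $t^{-1}(x)=\log(e^x-1)$ for $x>0$. Both are
applied to vectors componentwise. For vectors with positive components and a
real matrix or scalar $A$, the operations of CT are
\[
 x_1\oplus x_2=t\{t^{-1}(x_1)+t^{-1}(x_2)\},\qquad A\circ x=t\{At^{-1}(x)\}.
\]
Their values again have positive components.

We need two pairs of inequalities. The function $t$ is subadditive, because
$1+e^{y+z}\le(1+e^y)(1+e^z)$, and it is $1$-Lipschitz, because $0<t'<1$. Hence
\begin{equation}\label{eq:plus}
 |x_1\oplus x_2|\le|x_1|+|x_2|,\qquad |x_1\oplus x_2-x_1|\le|t^{-1}(x_2)|.
\end{equation}
Next, for scalars $y\in\R$ and $x>0$ we have $t(y)-y^{(0)}=\log(1+e^{-|y|})$ and
$x-t^{-1}(x)=\log\{1+1/(e^x-1)\}$. Hence
\begin{equation}\label{eq:close}
 0\le t(y)-y^{(0)}\le\log2,\qquad 0\le x-t^{-1}(x)\le\log(1+1/x).
\end{equation}

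\section{Limiting measures under transformed-linear operations}
\label{sec:main}

CT assume throughout that a nonnegative random vector $X$ satisfies the
lower-tail condition
\begin{equation}\label{eq:lower}
 n\Pr\{X_i\le\exp(-kb_n)\}\to0\quad\mbox{for all $k>0$ and all $i$.}
\end{equation}
This forces $X$ to be \emph{positive}, meaning that almost surely all its
components are strictly positive. Our first proposition therefore contains their
Proposition 2. Proofs are collected in the appendix.

\begin{proposition}\label{prop:sum}
Let $X_1$ and $X_2$ be independent positive random vectors in $\R^p$ with
limiting measures $\nu_{X_1}$ and $\nu_{X_2}$. Then $X_1\oplus X_2$ has limiting
measure $\nu_{X_1}+\nu_{X_2}$.
\end{proposition}

\begin{proposition}\label{prop:mult}
Let $X\in RV^q_+(\alpha)$ satisfy \eqref{eq:lower}, and let $A$ be any real
$p\times q$ matrix. Then $A\circ X$ and $At^{-1}(X)$ have the respective
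limiting measures
\[
 \nu_X(\{x:(Ax)^{(0)}\in\cdot\})\quad\mbox{and}\quad\nu_X(\{x:Ax\in\cdot\}).
\]
\end{proposition}

The next two corollaries are Proposition 3 and Corollary 1 of CT.

\begin{corollary}\label{cor:scalar}
Let $X\in RV^p_+(\alpha)$ satisfy \eqref{eq:lower}, and let $a\in\R$. The
limiting measure of $a\circ X$ is $a^\alpha\nu_X$ if $a>0$, and is zero if
$a\le0$.
\end{corollary}

\begin{corollary}\label{cor:matrix}
Let $Z=(Z_1,\ldots,Z_q)^T$ have independent nonnegative components which satisfy
\eqref{eq:lower} and $n\Pr(Z_j>b_nz)\to z^{-\alpha}$ for $z>0$. Let
$A=(a_1,\ldots,a_q)$ be a real $p\times q$ matrix with at least one positive
entry. Then $A\circ Z\in RV^p_+(\alpha)$, and
\[
 H_{A\circ Z}=\sum_{j:\,a_j^{(0)}\neq0}
 \|a_j^{(0)}\|^\alpha\,\delta_{a_j^{(0)}/\|a_j^{(0)}\|}.
\]
\end{corollary}

The absence of \eqref{eq:lower} from Proposition \ref{prop:sum} is useful here.
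CT obtain Corollary \ref{cor:matrix} by applying their result on $\oplus$ to the
vectors $a_j\circ Z_j$, but such a vector violates \eqref{eq:lower} whenever
$a_j$ has a negative entry (see \S\ref{app:lower}). Their argument can be mended
by summing in $\R^p$ before applying $t$. With Proposition \ref{prop:sum} there
is nothing to check, since $a_j\circ Z_j$ is always positive.

The measures in Corollary \ref{cor:matrix} approximate every angular measure.
This is Proposition 4 of CT, which parallels a result of \citet{fougeres2013}.

\begin{proposition}\label{prop:dense}
Let $H$ be a finite nonzero measure on the nonnegative part of the unit sphere.
There are nonnegative $p\times q$ matrices $A_q$, $q=1,2,\ldots$, such that
$H_{A_q\circ Z}\to H$ weakly, where for each $q$ the vector $Z$ is as in
Corollary \ref{cor:matrix}.
\end{proposition}

\section{Decompositions of the tail pairwise dependence matrix}

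In this section $\alpha=2$, $b_n=n^{1/2}$, and $\|\cdot\|$ is the Euclidean
norm. For $Y\in RV^p(2)$ put
\[
 \Sigma_Y=\int ww^T\,\dd H_Y(w).
\]
This matrix is positive semidefinite, because each $ww^T$ is. For nonnegative
vectors it is the tail pairwise dependence matrix of CT. Corollary
\ref{cor:matrix} gives $\Sigma_{A\circ Z}=AA^T$ for nonnegative $A\ne0$, and the
following result, their Proposition 5, says that every tail pairwise dependence
matrix arises in this way.

\begin{proposition}\label{prop:cp}
If $X\in RV^p_+(2)$, then $\Sigma_X=A_*A_*^T$ for a nonnegative matrix $A_*$
with finitely many columns. The columns can be taken to be multiples of points
in the support of $H_X$.
\end{proposition}

CT deduce complete positivity from Proposition \ref{prop:dense} and the
closedness of the completely positive cone. We need neither. Proposition
\ref{prop:cp} is an instance of the theorem of \citet{richter1957} on finitely
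supported measures with prescribed moments, and we prove it by a separation
argument of the kind used by \citet{bayer2006}.

The second decomposition is Proposition 6 of CT. Once Proposition
\ref{prop:mult} is available, the calculation is the same as theirs.

\begin{proposition}\label{prop:pc}
Let $X\in RV^p_+(2)$ satisfy \eqref{eq:lower}, and write $\Sigma_X=UDU^T$ with
$U$ orthogonal and $D$ diagonal. Then $V=U^Tt^{-1}(X)$ belongs to $RV^p(2)$, and
$\Sigma_V=D$.
\end{proposition}

\section{Discussion}

The two operations preserve regular variation for different reasons. Addition
uses only \eqref{eq:plus}, so Proposition \ref{prop:sum} holds for every
subadditive $1$-Lipschitz bijection from $\R$ onto $(0,\infty)$. When one
summand is large, the other merely has to have a finite preimage. Multiplication
uses only \eqref{eq:close}, and this is the one place where the lower tail
matters. For scalar multiplication its role can be stated exactly: given a
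positive $X\in RV_+^p(\alpha)$, the conclusion of Corollary \ref{cor:scalar}
always holds when $a>0$, and is equivalent to \eqref{eq:lower} when $a<0$
(see \S\ref{app:lower}).

\appendix
\section{Appendix}

\subsection{Test functions}

Let $\mathcal F_p$ be the class of bounded, uniformly continuous functions
$f:\R^p\to\R$ which vanish near the origin. The only lemma restates the
definition of vague convergence.

\begin{lemma}\label{lem:test}
For a Radon measure $\nu_Y$ with the scaling property, \eqref{eq:rv} holds if
and only if $n\E f(Y/b_n)\to\int f\,\dd\nu_Y$ for all $f\in\mathcal F_p$. In
that case $n\Pr(|Y|>rb_n)$ is bounded in $n$ for each $r>0$.
\end{lemma}

\noindent{\em Proof of Lemma \ref{lem:test}:}
The points with an infinite coordinate form a compact set which is invariant
under scaling, so this set has $\nu_Y$-measure zero. Every continuous compactly
supported function on $[-\infty,\infty]^p\setminus\{0\}$ restricts to a member
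of $\mathcal F_p$, which gives one implication. Conversely, assume \eqref{eq:rv}
and let $\chi_M(y)=\min\{1,(|y|-M)^{(0)}\}$, $M>0$. Both $f(1-\chi_M)$ and
$\chi_M$ are continuous and compactly supported on that space, so
\[
 \limsup_n\Big|n\E f(Y/b_n)-\int f\,\dd\nu_Y\Big|
 \le2\sup|f|\int\chi_M\,\dd\nu_Y,
\]
and the right side tends to zero as $M\to\infty$. Finally, $\I(|y|>r)$ is
bounded above by a member of $\mathcal F_p$.\eop

In the next two proofs we fix $f\in\mathcal F_p$ and $r>0$ such that $f(y)=0$
for $|y|\le2r$. We write $f_n(y)=f(y/b_n)$ and
$\omega(\epsilon)=\sup\{|f(y)-f(z)|:|y-z|\le\epsilon\}$. The function $\omega$
is bounded and nondecreasing, and $\omega(\epsilon)\to0$ as $\epsilon\to0$.

\subsection{Proofs of the main results}

\noindent{\em Proof of Proposition \ref{prop:sum}:}
By Lemma \ref{lem:test} it suffices to show that $n\E\Delta_n\to0$, where
\[
 \Delta_n=|f_n(X_1\oplus X_2)-f_n(X_1)-f_n(X_2)|.
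\]
Put $D_n(x)=\omega\{|t^{-1}(x)|/b_n\}+|f_n(x)|$. The second inequality in
\eqref{eq:plus} gives $\Delta_n\le D_n(X_2)$, and by symmetry
$\Delta_n\le D_n(X_1)$. The first gives $\Delta_n=0$ when $|X_1|$ and $|X_2|$
are both at most $rb_n$. Therefore
\begin{equation}\label{eq:key}
 \Delta_n\le\I(|X_1|>rb_n)\,D_n(X_2)+\I(|X_2|>rb_n)\,D_n(X_1).
\end{equation}
By independence,
\[
 n\E\Delta_n\le n\Pr(|X_1|>rb_n)\,\E D_n(X_2)+n\Pr(|X_2|>rb_n)\,\E D_n(X_1).
\]
The factors $n\Pr(|X_j|>rb_n)$ are bounded. The functions $D_n$ are uniformly
bounded and tend to zero at every point of $(0,\infty)^p$, so
$\E D_n(X_j)\to0$.\eop

\noindent{\em Proof of Proposition \ref{prop:mult}:}
Let $h(x)=(Ax)^{(0)}$. This map is Lipschitz and positively homogeneous. Hence
the image of $\nu_X$ under $h$, restricted to the complement of the origin, is a
Radon measure with the scaling property. Also $x\mapsto f\{h(x)\}$ belongs to
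$\mathcal F_q$, so $n\E f_n\{h(X)\}\to\int f\{h(x)\}\,\dd\nu_X(x)$. It remains
to replace $h(X)$ by $A\circ X$.

Take $0<\epsilon<r$ and $k>0$ with $|A|k<\epsilon$. On the event
$G_n=\{\min_iX_i>e^{-kb_n}\}$, the inequalities \eqref{eq:close} give
\[
 |A\circ X-h(X)|\le\log2+|A|\,|t^{-1}(X)-X|
 \le\log2+|A|\log(1+e^{kb_n}),
\]
which is at most $\epsilon b_n$ for all large $n$. For such $n$, on $G_n$, both
$f_n(A\circ X)$ and $f_n\{h(X)\}$ vanish unless $|h(X)|>rb_n$. Thus
\[
 n\E\big|f_n(A\circ X)-f_n\{h(X)\}\big|
 \le\omega(\epsilon)\,n\Pr(|A|\,|X|>rb_n)+2\sup|f|\;n\Pr(G_n^c).
\]
The last term tends to zero by \eqref{eq:lower}, and $n\Pr(|A|\,|X|>rb_n)$ is
bounded. Letting $n\to\infty$ and then $\epsilon\to0$ proves the claim for
$A\circ X$. The same lines, with $h(x)=Ax$, prove it for $At^{-1}(X)$.\eop

\noindent{\em Proof of Corollary \ref{cor:scalar}:}
Take $A=aI$ in Proposition \ref{prop:mult}. On the orthant $(ax)^{(0)}$ equals
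$ax$ if $a>0$ and $0$ otherwise, and
$\nu_X(a^{-1}\cdot)=a^\alpha\nu_X(\cdot)$ for $a>0$.\eop

\noindent{\em Proof of Corollary \ref{cor:matrix}:}
The limiting measure of $Z_j$ is $\alpha z^{-\alpha-1}\dd z$ on $(0,\infty)$. By
Proposition \ref{prop:mult}, that of $a_j\circ Z_j$ is its image under
$z\mapsto za_j^{(0)}$. This image is zero if $a_j^{(0)}=0$. Otherwise it is
carried by the ray through $a_j^{(0)}$ and gives mass
$s^{-\alpha}\|a_j^{(0)}\|^\alpha$ to $\{\|y\|>s\}$. The vectors $a_j\circ Z_j$
are independent and positive, and
$A\circ Z=a_1\circ Z_1\oplus\cdots\oplus a_q\circ Z_q$. Apply Proposition
\ref{prop:sum} $q-1$ times.\eop

\subsection{Proofs of the approximation and decomposition results}

\noindent{\em Proof of Proposition \ref{prop:dense}:}
Let $w_1,w_2,\ldots$ be dense in the nonnegative part of the sphere, and let
$J_q(w)$ be the first index $j\le q$ which minimizes $\|w-w_j\|$. Give $A_q$ the
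columns $H(\{J_q=j\})^{1/\alpha}w_j$, $j=1,\ldots,q$. By Corollary
\ref{cor:matrix}, $H_{A_q\circ Z}$ is the image of $H$ under
$w\mapsto w_{J_q(w)}$. These maps tend pointwise to the identity, so bounded
convergence gives the result.\eop

\noindent{\em Proof of Proposition \ref{prop:cp}:}
Let $K$ be the support of $H_X$. Let $\mathcal C$ be the convex cone of finite
sums $\sum_jc_jw_jw_j^T$ with $c_j\ge0$ and $w_j\in K$, and let $L$ be its
linear span, which contains $\Sigma_X$. Suppose that $\Sigma_X\notin\mathcal C$.
In finite dimensions, a nonempty convex set, closed or not, and a point outside
it can be weakly separated by a hyperplane
\citep[Theorem 11.3]{rockafellar1970}. As $\mathcal C$ is a cone, this yields a
nonzero linear functional $\ell$ on $L$ with $\ell\ge0$ on $\mathcal C$ and
\[
 0\ge\ell(\Sigma_X)=\int_K\ell(ww^T)\,\dd H_X(w).
\]
The integrand is continuous and nonnegative, so it vanishes on $K$. Then
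$\ell=0$ on $L$, a contradiction. Hence $\Sigma_X=\sum_jc_jw_jw_j^T$, and we
give $A_*$ the columns $c_j^{1/2}w_j$.\eop

\noindent{\em Proof of Proposition \ref{prop:pc}:}
By Proposition \ref{prop:mult}, $\nu_V$ is the image of $\nu_X$ under $U^T$.
Since $U^T$ preserves the Euclidean norm, $H_V$ is the image of $H_X$ under the
same map. Thus $\Sigma_V=\int U^Tww^TU\,\dd H_X(w)=U^T\Sigma_XU=D$.\eop

\subsection{Role of the lower-tail condition}\label{app:lower}

We verify the side remarks on \eqref{eq:lower}; none of the proofs above uses
them.

If $a>0$, the first part of \eqref{eq:close}, with $y=t^{-1}(x)$, gives
$|a\circ x-ax|\le\max(1,a)\log2$. The proof of Proposition \ref{prop:mult} for
$A=aI$ then works for any positive $X\in RV_+^p(\alpha)$, with $G_n$ replaced by
the whole sample space.

If $a<0$ and $0<X_i\le e^{-kb_n}$, then $e^{X_i}-1\le2X_i$, and so
$a\circ X_i\ge at^{-1}(X_i)\ge|a|(kb_n-\log2)$. Hence $a\circ X$ can have
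limiting measure zero only if \eqref{eq:lower} holds.

Finally, let $a<0$ and let $Z_j$ be as in Corollary \ref{cor:matrix}. For large
$n$, the event $Z_j>2kb_n/|a|$ implies
$a\circ Z_j\le\exp\{a(Z_j-\log2)\}\le e^{-kb_n}$, by $t(y)\le e^y$ and
\eqref{eq:close}. The probability of this event, multiplied by $n$, tends to
$\{|a|/(2k)\}^\alpha>0$. Thus $a\circ Z_j$ violates \eqref{eq:lower}.

\end{document}
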